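# Weighted Classical Nyström Approximation with the Optimal Rank-Uniform Spectral Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate kernel selection often relies on the classical Nyström approximation, which samples $c$ columns of the kernel matrix and truncates their intersection matrix to rank $k$. We ask how close the best choice of columns and nonnegative weights can bring it to the optimal rank-$k$ approximation. For $l\times l$ kernel matrices with unit diagonal, the known bounds without spectral assumptions give an excess spectral error of $O(l/\sqrt c)$. We prove that the optimal excess, in the worst case over the matrix and the rank, is $\Theta(l/c^{3/4})$. One set of weighted columns attains this rate for all ranks, and a set attaining it in expectation can be found in time depending only on $c$. For fixed regularization, the same exponent governs the ridge kernel selection criterion in the worst case over labels of bounded mean square. For relative trace error $1+\varepsilon$ with small $\varepsilon$, we show that the known bound of $O(k/\varepsilon^2)$ weighted columns is optimal when $k\ge\varepsilon^{-2}$, and we improve it to $O((k/\varepsilon)^{4/3})$ otherwise. The exact rate at a prescribed rank $k\ll\sqrt c$ remains open.

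## Introduction

Kernel selection compares candidate kernels through a criterion computed from the kernel matrix $K$. This is expensive on large data sets, so approximate kernel selection evaluates the criterion on a structured approximation of $K$. Approximate consistency measures the resulting error (Ding and Liao 2014).

Ding et al. (2019) study this problem for the classical Nyström approximation $CD_k^\dagger C^{\mathrm T}$, where $C$ contains $c$ columns of $K$ and $D_k$ is the rank-$k$ truncation of their intersection matrix. They design an adaptive sampling distribution and compare it with the optimal rank-$k$ approximation $K_k$. Their proof sketch borrows a bound of Deshpande et al. (2006), whose excess term is of order $k/c$. That bound concerns the best rank-$k$ approximation within the span of the sampled columns, whereas the classical method chooses its $k$ directions from $D$ alone. This raises a question that precedes the design of any sampler:

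*How close to $K_k$ can the classical Nyström approximation come, when its columns are chosen as well as possible?*

We allow the columns to be rescaled, as Drineas and Mahoney (2005) do. Our upper bounds use this freedom, and our lower bounds also cover unscaled columns. The table gives the numbers of columns required. The lower bounds assume that $\varepsilon$ is below, and $k$ above, an absolute constant.

| Guarantee | Previously known | This paper |
|---|---|---|
| Excess spectral error $\varepsilon l$, unit diagonal, worst rank | $O(\varepsilon^{-2})$ | $\Theta(\varepsilon^{-4/3})$ |
| Relative trace error $1+\varepsilon$, $k\ge\varepsilon^{-2}$ | $O(k/\varepsilon^2)$ | $\Omega(k/\varepsilon^2)$ |
| Relative trace error $1+\varepsilon$, $k\le\varepsilon^{-2}$ | $O(k/\varepsilon^2)$ | $O((k/\varepsilon)^{4/3})$ and $\Omega(k^{3/2}/\varepsilon)$ |

The paper makes three contributions. First, we give a column selection algorithm that preserves a leading block of the feature covariance exactly, and we show that its error bound needs no eigen-gap. Second, we construct kernel matrices on which every choice of weighted columns has a large excess error. Finally, we transfer both bounds to the kernel selection criterion.

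## Related Work

For the classical method on a matrix with unit diagonal, Drineas and Mahoney (2005) and Kumar, Mohri, and Talwalkar (2012) bound the excess spectral error by $O(l/\sqrt c)$ for every rank. Jin et al. (2013) obtain faster Nyström rates under assumptions on the spectrum. Cohen et al. (2015) show that, for any finite family of vectors, $O(k/\varepsilon^2)$ rescaled members preserve the sum of squared distances to every $k$-dimensional subspace within a factor $1\pm\varepsilon$. Applied to feature vectors, this gives the known trace bound in the table.

One can instead form the untruncated approximation and reduce its rank afterwards, which uses all the rows of $C$ to choose the directions (Pourkamali-Anaraki and Becker 2019; Wang, Gittens, and Mahoney 2019). Then $O(k/\varepsilon)$ columns suffice for relative trace error (Boutsidis, Drineas, and Magdon-Ismail 2014), and $\tilde O(1/\varepsilon)$ suffice for additive spectral error (Musco and Musco 2017). Our lower bounds show that no weighting gives either rate to the classical method. Epperly, Kressner, and Nakatsukasa (2026) survey column Nyström approximation.

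Our sparsification step comes from earlier work. Lemma 1 is a variant of the partial coloring theorems of Reis and Rothvoss (2020) and Lau, Wang, and Zhou (2025), the latter of which allows linear constraints. Its proof follows that walk and uses the barrier of Batson, Spielman, and Srivastava (2012), weighted as in Cohen, Nelson, and Woodruff (2016). Exact moment matching appears in Maalouf, Jubran, and Feldman (2019) and Hayakawa, Oberhauser, and Lyons (2022). Reiß and Wahl (2020) exploit the second-order effect of couplings between separated eigenvalues in PCA. To our knowledge, the gap-free estimate in Lemma 2, the lower-bound construction and the exponent $4/3$ are new.

## Notations and Preliminaries

Let $K$ be an $l\times l$ positive semidefinite (PSD) matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, continued by zeros, and let $\tau_k=\sum_{j>k}\lambda_j$. We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. Fix a factorization $K=\Phi\Phi^{\mathrm T}$, where $\Phi$ has rows $\phi_i^{\mathrm T}$.

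Let $\mathcal W_c$ be the set of nonnegative vectors with at most $c$ nonzero entries. For $w\in\mathcal W_c$, let $S$ have the columns $\sqrt{w_i}\,e_i$ with $w_i>0$. The weighted classical Nyström approximation is
$$\tilde K=CD_k^\dagger C^{\mathrm T},\qquad C=KS,\quad D=S^{\mathrm T}KS .$$
Weights in $\{0,1\}$ give the approximation used by Ding et al. (2019). Our results hold however ties in $D_k$ are broken.

Define
$$\Sigma=\sum_i\phi_i\phi_i^{\mathrm T},\qquad \tilde\Sigma=\sum_iw_i\phi_i\phi_i^{\mathrm T},\qquad E=\tilde\Sigma-\Sigma .$$
The SVD of $\Phi^{\mathrm T}S$ shows that $\tilde K=\Phi\tilde P\Phi^{\mathrm T}$, where $\tilde P$ projects onto the leading $\min\{k,\operatorname{rank}\tilde\Sigma\}$ eigenvectors of $\tilde\Sigma$. Hence $0\preceq\tilde K\preceq K$, and
$$\|K-\tilde K\|=\|(I-\tilde P)\Sigma(I-\tilde P)\|,\qquad \operatorname{tr}(K-\tilde K)=\operatorname{tr}\big(\Sigma(I-\tilde P)\big).\tag{1}$$
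Running times count exact arithmetic operations and eigendecompositions.

## Approximate Kernel Selection

For labels $y$ and a regularization parameter $\mu>0$, the kernel selection criterion is
$$\mathcal C(K)=\mu y^{\mathrm T}(K+\mu lI)^{-1}y .$$
We measure a PSD approximation $B$ by
$$\operatorname{err}(B)=\sup_{\|y\|^2\le l}|\mathcal C(B)-\mathcal C(K)| .$$
Put $f(t)=t/(t+\mu l)$. If $B\preceq K\preceq B+tI$, monotonicity of the inverse gives
$$0\preceq(B+\mu lI)^{-1}-(K+\mu lI)^{-1}\preceq\Big(\frac1{\mu l}-\frac1{\mu l+t}\Big)I,$$
so $\operatorname{err}(B)\le f(t)$. Conversely, if $By=0$ and $\|y\|^2=l$, then
$$\mathcal C(B)-\mathcal C(K)=y^{\mathrm T}f(K)y/l.\tag{2}$$
When $\operatorname{rank}B\le k<l$, such a $y$ exists in the span of the leading $k+1$ eigenvectors of $K$. Thus $\operatorname{err}(K_k)=f(\lambda_{k+1})$ is the least possible error at rank $k$, and
$$0\le\operatorname{err}(\tilde K)-\operatorname{err}(K_k)\le\frac{\|K-\tilde K\|-\lambda_{k+1}}{\mu l}.\tag{3}$$

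**Definition 1.** The *rank-uniform rate* is
$$\mathcal R(c)=\sup_{k\ge1}\ \sup_K\ \inf_{w\in\mathcal W_c}\frac{\|K-\tilde K\|-\lambda_{k+1}}{l},$$
where $K$ ranges over PSD matrices of all sizes with unit diagonal. The *column complexity* $\mathcal N(k,\varepsilon)$ is the least $c$ such that every PSD matrix admits $w\in\mathcal W_c$ with $\operatorname{tr}(K-\tilde K)\le(1+\varepsilon)\tau_k$.

## Weighted Nyström Approximate Kernel Selection

The usual analysis bounds the excess spectral error by $2\|E\|$, and this route cannot beat $l/\sqrt c$. To see why, take $\phi_i=(1,e_i)/\sqrt2$ and $l\ge16c$. Then $E$ has the corner entry $(\sum_iw_i-l)/2$ and the off-diagonal block $(w-\mathbf 1)/2$. For every $w\in\mathcal W_c$, one of the two has norm at least $l/(8\sqrt c)$.

In this example, however, the off-diagonal block couples a large eigenvalue to very small ones, so it barely affects the leading subspace. The harmful errors are those among large eigenvalues of similar size. With $c$ weights, these can be removed exactly on about $\sqrt c$ eigenvectors. Algorithm 1 does so while controlling the remaining error relative to a ridge level $\nu$.

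> **Algorithm 1: Weighted Column Selection**
>
> **Require:** $K=\Phi\Phi^{\mathrm T}$, number of columns $c$, block parameter $m$.
>
> 1. Set $\nu=\tau_m/m$. If $\tau_m=0$, take any $\nu>0$ below the nonzero eigenvalues of $K$.
> 2. Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\nu$.
> 3. Set $v_i=(\Sigma+\nu I)^{-1/2}\phi_i$ and $w=\mathbf 1$.
> 4. While $w$ has more than $c$ nonzero entries:
>    - Let $\mathcal H$ be the space of vectors $\xi$ on the support of $w$ with $\sum_i\xi_iw_i\Pi\phi_i\phi_i^{\mathrm T}\Pi=0$ and $\sum_i\xi_iw_i\|v_i\|^2=0$.
>    - Obtain $\xi\in\mathcal H$ by applying Lemma 1 to the vectors $\sqrt{w_i}\,v_i$ with $w_i>0$.
>    - Replace $w_i$ by $w_i(1+\xi_i)$.
> 5. Return $w$.

All proofs are in the Appendix.

**Theorem 1.** *There are absolute constants $L_0,L_1$ with the following property. For every PSD matrix $K$ and all integers $m\ge1$ and $c\ge L_0m^2$, Algorithm 1 returns $w\in\mathcal W_c$ in deterministic polynomial time such that, simultaneously for all $k\ge1$,*
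$$\|K-\tilde K\|\le\lambda_{k+1}+\frac{L_1\tau_m}{\sqrt{mc}},\qquad \operatorname{tr}(K-\tilde K)\le\tau_k+\frac{L_1k\,\tau_m}{\sqrt{mc}} .$$
*In particular, for $c\ge L_0$, the choice $m=\lfloor\sqrt{c/L_0}\rfloor$ gives excess spectral error $O(c^{-3/4}\operatorname{tr}K)$.*

Algorithm 1 reads the whole matrix. A preliminary sample avoids this.

**Corollary 1.** *Let $K$ have unit diagonal and let $c\ge L_0$. From the submatrix on $\lceil c^{3/2}\rceil$ uniformly sampled indices, one can compute $w\in\mathcal W_c$ in time polynomial in $c$ such that*
$$\mathbb E\sup_k\big(\|K-\tilde K\|-\lambda_{k+1}\big)=O(l/c^{3/4}).$$

The criterion is then evaluated by the Woodbury formula, so the cost per candidate kernel stays linear in $l$.

The next theorem limits every choice of columns. Write
$$\rho(k,c)=\min\big\{\sqrt{k/c},\ k^{3/2}/c\big\}.$$

**Theorem 2.** *There are absolute constants $b>0$ and $k_0$ such that, for all integers $c\ge k\ge k_0$, some PSD matrix $K$ with unit diagonal satisfies, for every $w\in\mathcal W_c$,*
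$$\|K-\tilde K\|\ge\lambda_{k+1}+\frac{b\,\rho(k,c)\,l}{k},\qquad \operatorname{tr}(K-\tilde K)\ge\tau_k+b\,\rho(k,c)\,l .$$
*If $\mu\ge1/k$, then also $\operatorname{err}(\tilde K)\ge\operatorname{err}(K_k)+b\,\rho(k,c)/(\mu k)$.*

The hard matrix comes from a linear kernel on unit vectors, with repeated points allowed. The two matrix bounds apply to all samplers, including adaptive and label-driven ones. The criterion bound takes the worst labels for the given weights, so it does not restrict a sampler tuned to one label vector.

**Corollary 2.** *For $c$ above and $\varepsilon$ below suitable absolute constants:*

1. *$\mathcal R(c)=\Theta(c^{-3/4})$.*
2. *For $\mu\ge c^{-1/2}$, the best attainable value of $\operatorname{err}(\tilde K)-\operatorname{err}(K_k)$, in the worst case over $k$ and unit-diagonal $K$, is $\Theta(c^{-3/4}/\mu)$.*
3. *If $k\ge\varepsilon^{-2}$, then $\mathcal N(k,\varepsilon)=\Theta(k/\varepsilon^2)$.*
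4. *If $k\le\varepsilon^{-2}$, then $\mathcal N(k,\varepsilon)=O((k/\varepsilon)^{4/3})$. If also $k\ge k_0$, then $\mathcal N(k,\varepsilon)=\Omega(k^{3/2}/\varepsilon)$.*

The bounds in part 4 meet at $k\asymp\varepsilon^{-2}$, so the exponent $4/3$ cannot be lowered there either.

## Conclusions

With optimally weighted columns, the classical Nyström method approaches the optimal rank-$k$ spectral error at the rank-uniform rate $c^{-3/4}$. This lies strictly between the rate $c^{-1/2}$ of the standard sampling analysis and the rate of about $c^{-1}$ obtained by truncating afterwards. For a prescribed rank $k_0\le k\ll\sqrt c$, a gap remains between the lower bound $\sqrt k/c$ and the upper bound $c^{-3/4}$. We also do not know whether Gaussian kernels admit a faster rate. Our constants are large and unoptimized, and we make no empirical claims.

## Appendix: Proof of Theorem 1

**Lemma 1.** *Let $v_1,\dots,v_N$ satisfy $\sum_iv_iv_i^{\mathrm T}\preceq2I$ and $\sum_i\|v_i\|^2\le n$, where $n\ge1$. Let $\mathcal H\subseteq\mathbb R^N$ be a subspace of codimension at most $N/8-1$. In polynomial time one can find $\xi\in\mathcal H\cap[-1,1]^N$, with at least $N/4$ coordinates equal to $-1$, such that*
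$$\Big\|\sum_i\xi_iv_iv_i^{\mathrm T}\Big\|\le2049\sqrt{n/N}.$$

*Proof.* Define
$$A_i=\operatorname{diag}(v_iv_i^{\mathrm T},-v_iv_i^{\mathrm T}),\qquad A(\xi)=\sum_i\xi_iA_i,\qquad B=\sum_i|A_i|\preceq2I,$$
and let $\Psi(u,\xi)=\operatorname{tr}\big(B(uI-A(\xi))^{-1}\big)$. Set
$$\psi=2\sqrt{nN},\qquad t_0=\frac1{2\psi},\qquad h=\frac{512\,t_0^2\psi}{N^2}.$$
Starting from $\xi=0$ and $u=\sqrt{n/N}$, we maintain $A(\xi)\prec uI$ and $\Psi(u,\xi)\le\psi$. Call $i$ free if $|\xi_i|<1$. While more than $N/2$ indices are free, we take the following step.

Put $R=((u+h)I-A(\xi))^{-1}$ and $\sigma=\operatorname{tr}(BR^2)$. Convexity in $u$ gives $\operatorname{tr}(BR)\le\psi-h\sigma$. The nonnegative numbers
$$p_i=\operatorname{tr}(|A_i|R),\qquad q_i=\operatorname{tr}(|A_i|RBR)$$
have sums at most $\psi$ and $2\sigma$, respectively. By Markov's inequality, there is a set $J$ of at least $N/4$ free indices with $p_i\le8\psi/N$ and $q_i\le16\sigma/N$.

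The quadratic form $Q(\zeta)=\operatorname{tr}\big(RBR\,A(\zeta)RA(\zeta)\big)$ is PSD. Since $R$ and $B$ are block diagonal and each block of $A_i$ has rank at most one, $Q(e_i)\le p_iq_i$. The vectors in $\mathcal H$ that are supported on $J$ and orthogonal to $\xi$ form a space of dimension at least $|J|-N/8\ge|J|/2$. The trace of $Q$ on this space is at most $\sum_{i\in J}Q(e_i)$, so the space contains a unit vector $\zeta$ with
$$Q(\zeta)\le256\,\psi\sigma/N^2 .$$
Choose its sign so that $\operatorname{tr}(BRA(\zeta)R)\le0$.

Take the largest $t\le t_0$ with $\xi+t\zeta\in[-1,1]^N$. Since $-B\preceq A(\zeta)\preceq B$, the matrix $Z=tR^{1/2}A(\zeta)R^{1/2}$ has norm at most $t\psi\le1/2$. Thus $A(\xi+t\zeta)\prec(u+h)I$. Using $(I-Z)^{-1}\preceq I+Z+2Z^2$, we obtain
$$\Psi(u+h,\xi+t\zeta)\le\psi-h\sigma+2t_0^2Q(\zeta)\le\psi .$$
We move to $(u+h,\xi+t\zeta)$.

Each step increases $\|\xi\|^2$, and it either adds $t_0^2$ or fixes a coordinate at $\pm1$. There are therefore at most $2N/t_0^2$ steps, and at the end
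$$\|A(\xi)\|\le u\le\sqrt{n/N}+1024\psi/N=2049\sqrt{n/N}.$$
At least $N/2$ coordinates now equal $\pm1$. Replacing $\xi$ by $-\xi$ if necessary completes the proof. ∎

**Lemma 2.** *Let $\Sigma$ and $\tilde\Sigma=\Sigma+E$ be PSD, let $\nu>0$, and let $\Pi$ be the spectral projector of $\Sigma$ for $(\nu,\infty)$. Suppose that*
$$\Pi E\Pi=0,\qquad\big\|(\Sigma+\nu I)^{-1/2}E(\Sigma+\nu I)^{-1/2}\big\|\le\delta\le\tfrac12.\tag{4}$$
*Let $A\in\{\Sigma,\tilde\Sigma\}$ and $\theta\ge0$. Every unit vector $u$ in the spectral subspace of $A$ for $[0,\theta]$ satisfies*
$$|u^{\mathrm T}Eu|\le(\theta-u^{\mathrm T}Au)+14\delta\nu .$$

*Proof.* Let $u'=(I-\Pi)u$ and $\Delta=\theta-u^{\mathrm T}Au\ge0$. The first condition in (4) gives
$$u^{\mathrm T}Eu=2u^{\mathrm T}Eu'-u'^{\mathrm T}Eu'.$$
The second gives $\Sigma+\nu I\preceq2(A+\nu I)$, so $u^{\mathrm T}(\Sigma+\nu I)u\le2(\theta+\nu)$. Also $u'^{\mathrm T}(\Sigma+\nu I)u'\le2\nu\|u'\|^2$. Hence
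$$|u^{\mathrm T}Eu|\le4\delta\sqrt{\nu(\theta+\nu)}\,\|u'\|+2\delta\nu\le4\delta\sqrt{\nu\theta}\,\|u'\|+6\delta\nu.\tag{5}$$

To bound $u'$, write
$$\theta u'=(I-\Pi)(\theta I-A)u+(I-\Pi)Au .$$
The first term has norm at most $\sqrt{\theta\Delta}$, by the assumption on $u$. By (4), $\|(I-\Pi)A(I-\Pi)\|\le\nu+2\delta\nu\le2\nu$, so the second has norm at most $\sqrt{2\nu}\,\|A^{1/2}u\|\le\sqrt{2\nu\theta}$. Therefore
$$\sqrt\theta\,\|u'\|\le\sqrt\Delta+\sqrt{2\nu}.$$
Substitute this into (5) and use $4\delta\sqrt{\nu\Delta}\le\Delta+4\delta^2\nu$. The result follows because $4\delta+4\sqrt2+6\le14$. ∎

*Proof of Theorem 1.* The choice of $\nu$ gives
$$\operatorname{rank}\Pi\le2m,\qquad\sum_iv_iv_i^{\mathrm T}\preceq I,\qquad\sum_i\|v_i\|^2=\sum_j\frac{\lambda_j}{\lambda_j+\nu}\le2m .$$
Take $L_0=2^{31}$. In a round with support size $N>c$, the space $\mathcal H$ has codimension at most $m(2m+1)+1\le N/8-1$. Its constraints preserve $\Pi E\Pi=0$ and $\sum_iw_i\|v_i\|^2\le2m$, so we use Lemma 1 with $n=2m$.

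Each round removes at least a quarter of the support. Summing a geometric series bounds the accumulated error $\|\sum_i(w_i-1)v_iv_i^{\mathrm T}\|$, after any number of rounds, by
$$\delta=2^{14}\sqrt{2m/c}\le1/2 .$$
By induction, the hypothesis $\sum_iw_iv_iv_i^{\mathrm T}\preceq2I$ holds in every round. After $O(\log l)$ rounds we obtain $w\in\mathcal W_c$ satisfying (4).

If $\tau_m=0$, then $E=\Pi E\Pi=0$ and the theorem follows from (1). Otherwise put $\eta=14\delta\nu$, so that $2\eta=L_1\tau_m/\sqrt{mc}$ for an absolute constant $L_1$. Pad the feature vectors with zeros so that their dimension exceeds $k$. Let $P$ project onto $k$ leading eigenvectors of $\Sigma$, and let $\tilde\lambda_j$ be the eigenvalues of $\tilde\Sigma$.

Lemma 2 with $A=\Sigma$ and $\theta=\lambda_{k+1}$ gives $u^{\mathrm T}\tilde\Sigma u\le\lambda_{k+1}+\eta$ for unit $u\in\ker P$. By the min-max principle, $\tilde\lambda_{k+1}\le\lambda_{k+1}+\eta$. Lemma 2 with $A=\tilde\Sigma$ and $\theta=\tilde\lambda_{k+1}$ then gives
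$$u^{\mathrm T}\Sigma u\le\tilde\lambda_{k+1}+\eta\le\lambda_{k+1}+2\eta$$
for unit $u\in\ker\tilde P$. By (1), this is the spectral bound.

If $u$ is a unit eigenvector of either matrix, taking $\theta$ to be its eigenvalue gives $|u^{\mathrm T}Eu|\le\eta$. Therefore
$$\operatorname{tr}(\Sigma\tilde P)\ge\operatorname{tr}(\tilde\Sigma\tilde P)-k\eta\ge\operatorname{tr}(\tilde\Sigma P)-k\eta\ge\operatorname{tr}(\Sigma P)-2k\eta,$$
which is the trace bound. ∎

## Appendix: Proof of Theorem 2

We first construct a tight frame whose sparse weighted subframes all have many eigenvalues away from $1$. We then couple several copies of it so weakly that these deviations overwhelm the coupling.

We use two Gaussian facts (Davidson and Szarek 2001). A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by $t$, in a given direction, with probability at most $e^{-t^2/2}$. The expected extreme singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie in $[\sqrt p-\sqrt q,\sqrt p+\sqrt q]$.

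**Lemma 3.** *There are absolute constants $\alpha\in(0,1)$ and $k_0\ge1/\alpha$ with the following property. For integers $k\ge k_0$ and $k\le s\le\alpha k^2$, there is a finite family of equal-length vectors $a_i\in\mathbb R^k$ with $\sum_ia_ia_i^{\mathrm T}=I$ such that, for every $w\in\mathcal W_s$, the matrix $\sum_iw_ia_ia_i^{\mathrm T}$ has at least $\alpha k$ eigenvalues outside $[1-\delta,1+\delta]$, where $\delta=\alpha\sqrt{k/s}$.*

*Proof.* Let $z_1,\dots,z_N$ be independent standard Gaussian vectors in $\mathbb R^k$, with $N=k^2$, and put $A(w)=\sum_iw_iz_iz_i^{\mathrm T}$. Let $d(X)$ be the Frobenius distance from $X$ to the matrices of rank at most $k/100$. This function is 1-Lipschitz, does not increase on passing to a submatrix, and satisfies $d(YX)\le\|Y\|\,d(X)$.

Let $\beta=160^{-2}$. Let $\mathcal G$ consist of the vectors in $\mathcal W_s$ whose entries are multiples of $1/(180s)$ and sum to at most $9$. We claim that the following hold together with positive probability when $k$ is large and $\alpha$ is small.

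- **(a)** $k/2<\|z_i\|^2<2k$ for all $i$, and $\|A(\mathbf 1)/N-I\|<5/\sqrt k$.
- **(b)** $\sum_{i\in J}\|Fz_i\|^2<k^2/1600$ for every set $J$ of $\lceil k/400\rceil$ indices and every orthogonal projector $F$ of rank at most $\beta k$.
- **(c)** $d(A(w)-I)>k/(90\sqrt s)$ for every $w\in\mathcal G$.

*Step 1: the claim.* By the Gaussian facts, (a) holds with probability tending to $1$.

For (b), let $Z_J$ have the columns $z_i$, $i\in J$. The function $\sup_F\|FZ_J\|_{\mathrm F}$ is 1-Lipschitz and has mean at most $\sqrt{\beta k}\cdot2\sqrt k=k/80$. It reaches $k/40$ with probability at most $e^{-k^2/12800}$, and there are at most $k^{2k}$ sets $J$.

For (c), fix $w\in\mathcal G$. Split $z_i=(z_i',z_i'')$ into parts of dimensions $\lfloor k/2\rfloor$ and $\lceil k/2\rceil$. For $r=0,1,2$, put
$$H_r=\sum_{i:\,w_i>0}w_i^r\,z_i'z_i'^{\mathrm T}.$$
Suppose that (a) holds and (c) fails at $w$. Since $s\ge k$, we have $d(H_1-I)\le\sqrt k/90$, so $H_1$ has at most $k/100+4k/8100\le k/50$ eigenvalues below $1/2$. Since $\operatorname{tr}H_0\le2ks$, the matrix $H_0$ has at most $k/10$ eigenvalues above $20s$. Thus, for unit vectors $u$ in a subspace of dimension at least $k/3$, the Cauchy–Schwarz inequality gives
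$$\tfrac14\le(u^{\mathrm T}H_1u)^2\le(u^{\mathrm T}H_0u)(u^{\mathrm T}H_2u)\le20s\;u^{\mathrm T}H_2u .$$
Hence $H_2$ has at least $j=\lceil k/3\rceil$ eigenvalues that are at least $1/(80s)$.

This last property depends only on the $z_i'$. Condition on any values of them that have it, and choose $Y$ with $YH_2Y^{\mathrm T}=I_j$ and $\|Y\|\le\sqrt{80s}$. The off-diagonal block $X=\sum_iw_iz_i'z_i''^{\mathrm T}$ of $A(w)-I$ has independent Gaussian columns with covariance $H_2$. Thus $G=YX$ is a $j\times\lceil k/2\rceil$ standard Gaussian matrix. Failure of (c) at $w$ forces $d(G)<k/10$, whereas for large $k$
$$\mathbb E\,d(G)\ge\mathbb E\|G\|_{\mathrm F}-\sqrt{k/100}\;\mathbb E\|G\|\ge0.4k-0.2k .$$
So the probability that (a) holds and (c) fails at $w$ is at most $e^{-k^2/200}$. Finally,
$$|\mathcal G|\le\binom Ns\binom{1621s}{s}\le\Big(\frac{1621e^2k^2}{s}\Big)^s\le e^{k^2/400}$$
when $s\le\alpha k^2$ and $\alpha$ is small. This proves the claim.

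Conditions (a)–(c) are finitely many strict inequalities between continuous functions of the $z_i$. We may therefore fix vectors with rational coordinates that satisfy them.

*Step 2: arbitrary weights.* Put $\delta_1=\sqrt{k/s}/180$. Suppose that, for some $w\in\mathcal W_s$, at most $\beta k$ eigenvalues of $A(w)$ lie outside $[1-\delta_1,1+\delta_1]$. Let $F$ project onto their eigenvectors. By (b), fewer than $k/400$ indices satisfy $\|Fz_i\|^2\ge k/4$. Set their weights to zero to obtain $\bar w$. Since $\beta k+k/400\le k/100$,
$$d(A(\bar w)-I)\le\delta_1\sqrt k=\frac{k}{180\sqrt s}.$$
Every remaining index has $\|(I-F)z_i\|^2\ge k/4$, and $\operatorname{tr}((I-F)A(w))\le2k$. Hence $\sum_i\bar w_i\le8$.

Round the entries of $\bar w$ independently and without bias to adjacent multiples of $1/(180s)$. The result $w'$ lies in $\mathcal G$, and
$$\mathbb E\|A(w')-A(\bar w)\|_{\mathrm F}^2\le s\cdot\frac{(2k)^2}{4(180s)^2}=\Big(\frac{k}{180\sqrt s}\Big)^2 .$$
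Some outcome therefore contradicts (c). So every $A(w)$ with $w\in\mathcal W_s$ has more than $\beta k$ eigenvalues outside $[1-\delta_1,1+\delta_1]$.

*Step 3: normalization.* Put $a_i=A(\mathbf 1)^{-1/2}z_i$, so that $\sum_ia_ia_i^{\mathrm T}=I$. By (a) and the min-max principle, each eigenvalue of $A(w/N)$ equals the corresponding eigenvalue of $\sum_iw_ia_ia_i^{\mathrm T}$ times a factor in $[1-5/\sqrt k,1+5/\sqrt k]$. For small $\alpha$, the condition $s\le\alpha k^2$ gives $5/\sqrt k\le\delta_1/3$. By Step 2, more than $\beta k$ eigenvalues of $\sum_iw_ia_ia_i^{\mathrm T}$ lie outside $[1-\delta_1/3,1+\delta_1/3]$. We take $\alpha\le\beta$, which also gives $\delta\le\delta_1/3$.

The numbers $\|a_i\|^2$ are positive rationals, say $n_i/n_0$. Replacing $a_i$ by $n_i$ copies of $a_i/\sqrt{n_i}$ equalizes the lengths and preserves the other properties. ∎

*Proof of Theorem 2.* Take the vectors $a_i$ and the number $\delta$ from Lemma 3 with $s=\min\{c,\lfloor\alpha k^2\rfloor\}$. Set
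$$T=\Big\lceil\frac{4c}{\alpha s}\Big\rceil,\qquad g=\frac{\delta\sqrt\alpha}{48},\qquad P=\frac{\mathbf 1\mathbf 1^{\mathrm T}}{T}\otimes I_k,\qquad\Gamma=I+gP,$$
where $\mathbf 1\in\mathbb R^T$. Use the feature vectors
$$\phi_{t,i}=\Gamma^{1/2}(e_t\otimes a_i),\qquad t=1,\dots,T .$$
They have equal lengths, and $\Sigma=\Gamma$. We rescale to unit diagonal at the end.

Fix $w\in\mathcal W_c$. Then $\tilde\Sigma=\Gamma^{1/2}M\Gamma^{1/2}$, where $M$ is block diagonal with blocks $\sum_iw_{t,i}a_ia_i^{\mathrm T}$. Scaling $w$ does not change $\tilde P$, so we may assume that $\tilde\Sigma\succeq I$ on the range of $\tilde P$ and $\tilde\Sigma\preceq I$ on its kernel.

Let $Q_+$ and $Q_-$ be the spectral projectors of $M$ for eigenvalues above $1+\delta$ and below $1-\delta$. At most $c/s\le T/2$ blocks use more than $s$ columns. Lemma 3 therefore gives
$$\operatorname{rank}Q_++\operatorname{rank}Q_-\ge\alpha Tk/2.\tag{6}$$

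Because $\|M\|$ may be large, we compare the resolvents $R=(M+I)^{-1}$ and $\tilde R=(\tilde\Sigma+I)^{-1}$. We have
$$R\preceq(M+\Gamma^{-1})^{-1}=\Gamma^{1/2}\tilde R\,\Gamma^{1/2}\preceq(1+g)R$$
and $\|\Gamma^{1/2}\tilde R\,\Gamma^{1/2}-\tilde R\|\le g$. Thus $\|R-\tilde R\|\le2g$.

The theorem of Davis and Kahan (1970) states that $\|Q\tilde Q\|\le\|R-\tilde R\|/\Delta$ whenever $Q$ and $\tilde Q$ project onto invariant subspaces of $R$ and $\tilde R$ whose spectra lie on opposite sides of an interval of length $\Delta$. Here $\tilde R$ is at most $1/2$ on the range of $\tilde P$ and at least $1/2$ on its kernel. The matrix $R$ is at least $1/2+\delta/6$ on the range of $Q_-$ and at most $1/2-\delta/6$ on the range of $Q_+$. Since $12g/\delta=\sqrt\alpha/4$,
$$\|Q_-\tilde P\|\le\sqrt\alpha/4,\qquad\|Q_+(I-\tilde P)\|\le\sqrt\alpha/4.\tag{7}$$

The second bound makes $\tilde P$ injective on the range of $Q_+$. Hence $\operatorname{rank}Q_+\le k\le\alpha Tk/4$, and (6) gives $\operatorname{rank}Q_-\ge\alpha Tk/4$. Since $Q_-$ is block diagonal and the diagonal blocks of $P$ equal $I_k/T$,
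$$\|Q_-P\|_{\mathrm F}^2=\operatorname{rank}(Q_-)/T\ge\alpha k/4 .$$
The first bound in (7) now yields
$$\|(I-\tilde P)P\|_{\mathrm F}\ge\|Q_-P\|_{\mathrm F}-\|Q_-\tilde P\|\sqrt k\ge\sqrt{\alpha k}/4.\tag{8}$$
As $P$ has rank $k$, some unit vector $u\in\ker\tilde P$ satisfies $\|Pu\|^2\ge\alpha/16$.

Now rescale $K$ to have unit diagonal. Then $\Sigma=\lambda_{k+1}I+(\lambda_k-\lambda_{k+1})P$, and
$$\lambda_k-\lambda_{k+1}=\frac{gl}{(T+g)k}=\Omega\Big(\frac lk\cdot\frac{\sqrt{ks}}{c}\Big)=\Omega\Big(\frac{l\,\rho(k,c)}{k}\Big).$$
From (1), (8) and $\operatorname{rank}\tilde P\le k$, we obtain
$$\|K-\tilde K\|\ge\lambda_{k+1}+\frac\alpha{16}(\lambda_k-\lambda_{k+1}),\qquad\operatorname{tr}(K-\tilde K)\ge\tau_k+\frac{\alpha k}{16}(\lambda_k-\lambda_{k+1}).$$

For the criterion, take $y$ proportional to $\Phi\Sigma^{-1}u$ with $\|y\|^2=l$. Then $\tilde Ky=0$. A fraction at least $\|Pu\|^2/(1+g)\ge\alpha/32$ of $\|y\|^2$ lies in the eigenspace of $K$ for $\lambda_k$, and the rest lies in the eigenspace for $\lambda_{k+1}$. Since $\lambda_k\le l/k\le\mu l$, equation (2) gives
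$$\operatorname{err}(\tilde K)-f(\lambda_{k+1})\ge\frac\alpha{32}\big(f(\lambda_k)-f(\lambda_{k+1})\big)\ge\frac{\alpha(\lambda_k-\lambda_{k+1})}{128\,\mu l}.\qquad∎$$

## Appendix: Proofs of the Corollaries

*Proof of Corollary 1.* Sample $n=\lceil c^{3/2}\rceil$ indices $i_t$ with replacement, and put $\hat\Sigma=(l/n)\sum_t\phi_{i_t}\phi_{i_t}^{\mathrm T}$. Then $\operatorname{tr}\hat\Sigma=l$ and $\mathbb E\|\hat\Sigma-\Sigma\|_{\mathrm F}^2\le l^2/n$. Apply Theorem 1 to the Gram matrix of the vectors $\sqrt{l/n}\,\phi_{i_t}$, and merge the weights of repeated indices. By (1) and Weyl's inequality, for every $k$,
$$\|K-\tilde K\|\le\lambda_{k+1}+2\|\hat\Sigma-\Sigma\|+O(l/c^{3/4}).$$
Taking expectations completes the proof. ∎

*Proof of Corollary 2.* The upper bounds in parts 1 and 2 follow from Theorem 1 and (3). Their lower bounds follow from Theorem 2 with $k=\lceil\sqrt c\rceil$.

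For the lower bounds in parts 3 and 4, let $\varepsilon<b$. Since $\tau_k\le l$, Theorem 2 with $c=k$ excludes all $c\le k$. For larger $c$ it requires $b\,\rho(k,c)\le\varepsilon$, so $c=\Omega(\min\{k/\varepsilon^2,k^{3/2}/\varepsilon\})$.

The upper bound in part 3 is that of Cohen et al. (2015). For part 4, take $m=\lceil(k/\varepsilon)^{2/3}\rceil\ge k$ and $c=\lceil\max\{L_0,L_1^2\}\rceil\,m^2$ in Theorem 1. The excess trace error is then at most $k\tau_k/m^{3/2}\le\varepsilon\tau_k$. ∎
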